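# Fejér monotone relaxed algorithms with linear convergence or polynomial iteration complexity for the multiple-sets split feasibility problem in finite dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Relaxed projection algorithms for the multiple-sets split feasibility problem use half-spaces built at their own iterates, and they are usually analysed through Fejér monotonicity. Their known linear rates require a regularity condition. We show that in $\mathbb R^d$ no such condition is needed if the half-spaces are stored and combined with a suitable inertial step. We give two algorithms for consistent problems. Both evaluate the constraints only at their iterates, never increase the distance to any solution, and use no operator norm. For the first, the smallest constraint violation found decreases linearly, at a rate that depends only on $d$. The second reaches relative violation $e^{-L}$, for any integer $L\ge 7+2\log d$, in $O(d^{10}L^8)$ iterations. For semialgebraic constraints, the iterates of the first algorithm converge R-linearly. The bounds count constraint evaluations; subproblems involving only the stored half-spaces are solved exactly.

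**MSC:** 65K05; 90C25; 90C60

**Keywords:** Multiple-sets split feasibility problem; Fejér monotonicity; Inertial relaxed algorithm; Linear convergence; Cutting planes

## 1 Introduction

Let $H_1=\mathbb R^d$, let $H_2$ be a real Hilbert space, and let $A:H_1\to H_2$ be linear. The multiple-sets split feasibility problem (MSSFP) of Censor et al. [7] asks for a point of

$$S=\{x\in H_1:\ c_i(x)\le 0\ (1\le i\le t),\quad q_j(Ax)\le 0\ (1\le j\le r)\}. \tag{1.1}$$

Throughout, $c_i:H_1\to\mathbb R$ and $q_j:H_2\to\mathbb R$ are continuous and convex, and $S\neq\emptyset$. We measure infeasibility by the residual

$$f(x)=\max_{i,j}\{c_i(x),\,q_j(Ax)\}.$$

Projections onto level sets are rarely available. Following Fukushima [10], Yang [16] replaced these sets by half-spaces obtained from subgradients at the current iterate $x_n$. We use the linearization of a most violated constraint,

$$\ell_n(x)=f(x_n)+\langle g_n,x-x_n\rangle\le f(x), \tag{1.2}$$

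where $g_n\in\partial c_i(x_n)$ or $g_n\in A^*\partial q_j(Ax_n)$.

Inertia is often added to speed up relaxed algorithms, but it can move an iterate away from the solutions. Shehu and Gibali [15] therefore extrapolate only at every other step. Chen and Li [8] carried this device over to the MSSFP, with an Armijo-type line search that avoids $\|A\|$. Their results concern Fejér monotonicity of the even iterates and weak convergence, and they give no rate.

Behind this work lies the question of how much speed is compatible with the following properties.

* **(P1)** The constraints are evaluated only at the iterates.
* **(P2)** $\|x_{n+1}-z\|\le\|x_n-z\|$ for every $n$ and every $z\in S$.
* **(P3)** No operator norm or other constant of the problem, apart from $d$, is used.

Polyak's subgradient projection method [14] has all three properties, and its best residual is $O(n^{-1/2})$. Linear rates for Fejér monotone methods are known under linear regularity or sharpness. See [3] for general projection methods, and Devanathan and Boyd [9] for a method that can store its half-spaces. For semialgebraic sets without such regularity, the rate proved for cyclic projections in [6] is sublinear.

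Cutting-plane methods, such as the center-of-gravity method [12, 13], converge linearly without regularity, but they violate (P2). By (P1), they cannot be run at auxiliary points either. To our knowledge, no published method with (P1) and (P2) has a linear rate on all consistent problems in $\mathbb R^d$, or an iteration bound polynomial in $d$ and the number of correct digits.

We construct a method of each kind. Fix $x^*\in S$ and $R\ge\|x_0-x^*\|$, and let $G$ bound the subgradients of $f$ on the closed ball $B(x^*,R)$. These quantities appear only in the analysis. Both methods satisfy (P1)–(P3).

* Algorithm 3.1 satisfies $\min_{j\le n}f(x_j)\le GR\,e^{1-n/N_d}$ with $N_d=2^{O(d^3)}$ (Theorem 3.1).
* Given an integer $L\ge7+2\log d$, Algorithm 3.2 reaches $f(x_n)\le e^{-L}GR$ within $O(d^{10}L^8)$ iterations (Theorem 3.2).

The algorithms store all linearizations. They compute projections, diameters and centroids of sets defined by these linearizations exactly, and we do not bound this arithmetic work.

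Our starting point is a detail of the algorithm in [8]: its half-spaces are built at $x_n$ but applied at an extrapolated point. If $b$ is an earlier iterate and $y=x_n+\beta(x_n-b)$ with $\beta>0$, then

$$\ell_n(y)\ge(1+\beta)f(x_n)-\beta f(b).$$

So either the residual has dropped by the factor $\beta/(1+\beta)$, or $y$ is cut off without having been visited. The iterates can therefore stay well short of the solutions while a cutting-plane process runs ahead of them, and a small forward motion compensates for their sideways moves. Evaluating between a known point and a target point is familiar from in-out separation [4]. The difficulty here is to maintain (P2) at every step.

Section 2 collects four geometric lemmas. Section 3 presents and analyses the algorithms, Section 4 gives examples, and Section 5 concludes.

## 2 Preliminaries

For a nonempty closed convex set $D\subset\mathbb R^d$, the projection $P_Dx$ is the point of $D$ satisfying

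$$\langle P_Dx-x,\,w-P_Dx\rangle\ge0\qquad\forall w\in D. \tag{2.1}$$

A sequence satisfying (P2) is called *Fejér monotone* with respect to $S$. It is bounded, and if it has a cluster point in $S$, it converges to that point.

**Lemma 2.1** *Let $D$ be closed and convex, and let $\rho=\operatorname{dist}(p,D)<\tau\le\tau'$. Then $D\cap B(p,\tau)$ contains a homothetic copy of $D\cap B(p,\tau')$ with ratio $(\tau-\rho)/(\tau'-\rho)$.*

*Proof* Use the homothety with center $P_Dp$ and the triangle inequality. □

**Lemma 2.2** *Let $K\subset\mathbb R^d$ be a compact convex set with centroid $y$ that contains a ball of radius $\varrho>0$. If a closed convex set $D$ misses some point of $B(y,\sigma)$, where $\sigma\ge0$, then*

$$\operatorname{vol}(K\setminus D)\ge\Big(\frac1e-\frac{d\sigma}{2\varrho}\Big)\operatorname{vol}K.$$

*Proof* By Grünbaum's inequality [11], every closed half-space containing $y$ contains at least $1/e$ of the volume of $K$. By separation, some such half-space is disjoint from $D$ after a translation by at most $\sigma$. The width of $K$ is at least $2\varrho$ in every direction. Inscribing a double cone shows that every hyperplane section has $(d-1)$-volume at most $d\operatorname{vol}K/(2\varrho)$. This bounds the volume lost in the translation. □

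The next lemma shows that the centroid of a thin cap can replace the projection in a Fejér step.

**Lemma 2.3** *Let $D$ be closed and convex with nonempty interior, and let $\rho=\operatorname{dist}(p,D)>0$. Put $\kappa=\sqrt{1+1/d}$, let $y$ be the centroid of $K=D\cap B(p,\kappa\rho)$, and let $u=y-p$. Then, for all $w\in D$ and $\lambda\in[0,1]$,*

$$2\langle u,w-p\rangle\ge\|u\|^2,\qquad \|p+\lambda u-w\|^2\le\|p-w\|^2-\lambda(1-\lambda)\|u\|^2. \tag{2.2}$$

*Proof* Take $p=0$ and put $\phi(z)=\kappa^2\rho^2-\|z\|^2$. On $D$, this function is nonnegative exactly on $K$. For $0\le\alpha<1$ we have $(1-\alpha)K+\alpha w\subset D$, so

$$(1-\alpha)^d\int_K\phi\big((1-\alpha)z+\alpha w\big)\,dz\le\int_K\phi(z)\,dz,$$

with equality at $\alpha=0$. Differentiate at $\alpha=0$ and write $\mathbb E$ for the average over $K$. This gives

$$2\langle u,w\rangle\ge2\,\mathbb E\|z\|^2-d\,\mathbb E\phi(z).$$

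On $K$ we have $d\,\phi(z)\le\rho^2\le\|z\|^2$. Hence $2\langle u,w\rangle\ge\mathbb E\|z\|^2\ge\|u\|^2$. The second inequality follows by expansion. □

We also need a way to follow nested convex sets along a short path that stays deep inside them. The recursion on hyperplanes is in the spirit of nested convex body chasing [2], where the depth property (i) is not required.

**Lemma 2.4** *Let $K_1\supset K_2\supset\cdots$ be nonempty compact convex subsets of $\mathbb R^d$. There is a rule that selects $a_k\in K_k$, using only $K_1,\dots,K_k$, such that*

(i) *$a_k\in3^{-d}z+(1-3^{-d})K_k$ for every $z\in K_k$;*

(ii) *$\sum_k\|a_{k+1}-a_k\|\le\Lambda_d\operatorname{diam}K_1$, where $1+\Lambda_d\le35^{d^2}$.*

*Proof* We use induction on $d$, starting with $\Lambda_0=0$. Once a set is a singleton, we select its point from then on. Until then, the rule works in phases.

At the start of a phase, take two points that realize the diameter $\lambda$ of the current set, and let $\Pi$ be their perpendicular bisector. The set lies within distance $\lambda/2$ of $\Pi$. The phase lasts as long as $K_k$ has points at distance at least $\lambda/4$ on both sides of $\Pi$. During the phase, we apply the $(d-1)$-dimensional rule to the sets $K_k\cap\Pi$.

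Given $z\in K_k$, join it to a point of $K_k$ at distance at least $\lambda/4$ on the opposite side of $\Pi$. The segment meets $\Pi$ in a convex combination that gives $z$ weight at least $1/3$. By induction, $a_k$ is a convex combination of points of $K_k$ that gives $z$ weight at least $3^{-d}$. This proves (i).

The movement in one phase, including the move that leaves it, is at most $(1+\Lambda_{d-1})\lambda$. When a phase ends, one of its two diametral points is more than $\lambda/4$ away from all later sets. Mark that point; in a phase that never ends, mark either one.

For any $\lambda'>0$, the marks of the phases with $\lambda\in(\lambda'/2,\lambda']$ are $\lambda'/8$-separated and lie in a ball of radius $\lambda'$. Comparing volumes, there are at most $17^d$ of them. Summing over $\lambda'=2^{-i}\operatorname{diam}K_1$ gives (ii) with $\Lambda_d=2\cdot17^d(1+\Lambda_{d-1})$. Finally, $1+\Lambda_d\le35^d(1+\Lambda_{d-1})\le35^{d^2}$. □

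## 3 The algorithms and convergence analysis

Put $\gamma=1/32$. Both algorithms work in *rounds*. A round starts at an iterate $b$, called its *base*, with $v=f(b)>0$. It ends at the first later iterate with $f\le(1-\gamma/4)v$, and that iterate is the next base. The first base is $x_0$.

**Within a round, we use coordinates whose origin is the base.** For the step from $x_n$ to $x_{n+1}$, define

$$\Omega_n=\{z:\ \ell_j(z)\le v/2\ \text{ for } 0\le j\le n\},\qquad D_n(\theta)=\{\mu z:\ \mu\ge\theta,\ z\in\Omega_n\},$$

and put $\Delta_n=\gamma\operatorname{dist}(0,\Omega_n)$. Since the linearization at the base equals $v$ at $0$, we have $\Delta_n>0$. The polyhedra $\Omega_n$ decrease throughout the run.

**Lemma 3.1** *Let $\gamma\le\theta\le1$ and $D=D_n(\theta)$.*

(i) *$D$ is closed and convex with nonempty interior, $S\subset\Omega_n\subset D$, and $D+\mu D\subset D$ for all $\mu\ge0$.*

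(ii) *If $w=\mu z$ with $\mu\ge\theta$ and $z\in\Omega_n$, then $\mu\le\gamma\|w\|/\Delta_n$. If also $\|w\|\le32\Delta_n$, then $\ell_j(w)\le(1-\gamma/2)v$ for all $j\le n$.*

(iii) *Let $\varepsilon=e^{-L}$ with $L>0$. Suppose that $\|x_j-x^*\|\le R$ and $f(x_j)>\varepsilon GR$ for all $j\le n$. Then $f(x_j)\le GR$ for $j\le n$, at most $128L$ rounds have ended, and*

$$\gamma\varepsilon R/2\le\Delta_n\le\gamma R,\qquad B(x^*,\varepsilon R/2)\subset\Omega_n.$$

*Proof* (i) The polyhedron $\Omega_n$ contains a neighbourhood of each point of $S$. Since $\operatorname{dist}(0,\Omega_n)>0$, the set $D$ is closed. The remaining claims follow from $\mu_1\Omega_n+\mu_2\Omega_n=(\mu_1+\mu_2)\Omega_n$ for $\mu_1,\mu_2\ge0$.

(ii) The first claim follows from $\|z\|\ge\Delta_n/\gamma$. In the second, $\gamma\le\mu\le1$, so $\ell_j(w)\le(1-\mu)v+\mu v/2\le(1-\gamma/2)v$.

(iii) We have $\|g_j\|\le G$ and $\ell_j(x^*)\le0$. These give $f(x_j)\le GR$, the inclusion of the ball, and $\Delta_n\le\gamma R$. The linearization at the base gives $\operatorname{dist}(0,\Omega_n)\ge v/(2G)$. Each round multiplies $v$ by at most $1-1/128$. □

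The first algorithm consists of one projection followed by an inertial step away from the base.

**Algorithm 3.1** (The inertial relaxed algorithm with deep points)

*Step 1:* Put $\eta=35^{-d^2}/4000$. Choose $x_0$ and set $n=0$.

*Step 2:* Compute $\ell_n$, and stop if $f(x_n)\le0$. Let $\rho_n$ be the integer power of two with $\rho_n/2<\Delta_n\le\rho_n$, and put

$$D_n=D_n(\gamma),\qquad K_n=D_n\cap B(0,5\rho_n).$$

*Step 3:* Call a maximal run of steps of one round with the same $\rho_n$ a *stage*. Select $a_n\in K_n$ by applying Lemma 2.4 to the sets $K_j$ of the current stage.

*Step 4:* Compute

$$p_n=P_{D_n+\eta a_n}(x_n),\qquad \beta_n=\frac{\eta\langle p_n-x_n,a_n\rangle}{\|p_n\|^2},\qquad x_{n+1}=(1+\beta_n)p_n.$$

*Step 5:* Increase $n$ by one and return to Step 2.

By Lemma 3.1(i), $p_n\in D_n$, so $\|p_n\|\ge\Delta_n>0$. In the original coordinates, the last formula reads $x_{n+1}=p_n+\beta_n(p_n-b)$.

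**Lemma 3.2** *In Algorithm 3.1, $0\le\beta_n\le1$, $x_{n+1}\in D_n$, $\|x_{n+1}\|\le4\Delta_n$, and*

$$\|x_{n+1}-z\|\le\|x_n-z\|\qquad\forall z\in\Omega_n.$$

*Proof* We use induction over the steps of a round, whose first point is $0$. All indices below belong to this round. Put $E_n=\eta\langle p_n-x_n,a_n\rangle=\beta_n\|p_n\|^2$.

By (2.1), $\langle p_n-x_n,w+\eta a_n-p_n\rangle\ge0$ for $w\in D_n$. Therefore

$$\|p_n-w\|^2\le\|x_n-w\|^2+2E_n\qquad\forall w\in D_n. \tag{3.1}$$

Replacing $w$ by $\mu w$ and letting $\mu\to\infty$ gives $\langle p_n-x_n,w\rangle\ge0$. Thus $E_n\ge0$, $\beta_n\ge0$ and $x_{n+1}\in D_n$. Inductively, $x_n$, $p_n$ and $x_{n+1}$ have nonnegative inner product with every point of $D_n$. In particular,

$$E_n\le\eta\langle x_{n+1}-x_n,a_n\rangle. \tag{3.2}$$

By induction $\|x_n\|\le4\rho_n$, so $\|p_n-x_n\|\le4\rho_n+\Delta_n+5\eta\rho_n\le6\rho_n$. Hence $E_n\le30\eta\rho_n^2$ and $\beta_n\le120\eta\le1$.

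Next, consider the steps $j=i,\dots,k$ with $k<n$ that belong to one stage of radius $\rho$. By (3.2), summation by parts and Lemma 2.4(ii),

$$\frac1\eta\sum_{j=i}^kE_j\le\langle x_{k+1},a_k\rangle-\langle x_i,a_i\rangle-\sum_{j=i+1}^k\langle x_j,a_j-a_{j-1}\rangle\le40(1+\Lambda_d)\rho^2.$$

The stages of a round have distinct dyadic radii, all at most $\rho_n$. Consequently,

$$\sum_{j\le n}E_j\le\eta\Big(30+\frac{160}{3}(1+\Lambda_d)\Big)\rho_n^2\le\frac{84}{4000}\rho_n^2\le\frac{\Delta_n^2}{10}. \tag{3.3}$$

Fix $w\in D_n$ and let $\phi(x)=\|x\|^2-2\langle x,w\rangle$. For $j\le n$, inequality (3.1) gives $\phi(p_j)\le\phi(x_j)+2E_j$. Since $\langle p_j,w\rangle\ge0$, we also have

$$\phi(x_{j+1})\le\phi(p_j)+(2\beta_j+\beta_j^2)\|p_j\|^2\le\phi(p_j)+3E_j.$$

For $x\in\{p_n,x_{n+1}\}$, estimate (3.3) now yields $\phi(x)\le\Delta_n^2/2\le\|x\|^2/2$. That is, $\|x\|^2\le4\langle x,w\rangle$.

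Taking $w=P_{D_n}0$ gives $\|x_{n+1}\|\le4\Delta_n$. Taking $w=\gamma z$ with $z\in\Omega_n$ gives $\langle p_n,z\rangle\ge8\|p_n\|^2$. Together with (3.1), this shows that

$$\|x_{n+1}-z\|^2\le\|p_n-z\|^2+3E_n-16E_n\le\|x_n-z\|^2-11E_n.\qquad\square$$

**Theorem 3.1** *Let $H_1=\mathbb R^d$ and $S\ne\emptyset$. Put $\omega=3^{-d}\eta$ and $N_d=1250\,d\,\omega^{-d}=2^{O(d^3)}$. The iterates of Algorithm 3.1 are Fejér monotone with respect to $S$ and satisfy*

$$\min_{j\le n}f(x_j)\le GR\,e^{1-n/N_d}. \tag{3.4}$$

*They either stop at a point of $S$ or converge to one.*

*Proof* Fejér monotonicity follows from Lemma 3.2. Let $L\ge1$ and $\varepsilon=e^{-L}$, and suppose that $f(x_j)>\varepsilon GR$ for all $j\le N$. We show that $N\le N_dL$ by following the ratio

$$W_n=\operatorname{vol}K_n/\operatorname{vol}B(0,5\rho_n)\le1.$$

The set $D_n\cap B(0,2R)$ contains $B(x^*,\varepsilon R/2)$. By Lemma 2.1, $K_n$ contains a ball of radius $\varepsilon\rho_n$. Thus

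$$W_n\ge(\varepsilon/5)^d. \tag{3.5}$$

Suppose first that steps $n$ and $n+1$ belong to the same stage. Let $y$ be the centroid of $K_n$. By Lemmas 2.4(i) and 3.1(i), $x_{n+1}=w+\omega y$ for some $w\in D_n$. The set $w+\omega K_n$ has centroid $x_{n+1}$. It lies in $D_n$ and within distance $10\omega\rho_n$ of $x_{n+1}$, so it lies in $K_n$.

Since the round has not ended, Lemma 3.1(ii), applied to $\ell_{n+1}$, shows that $x_{n+1}\notin D_{n+1}$. Lemma 2.2 with $\sigma=0$ gives

$$W_{n+1}\le(1-\omega^d/e)W_n. \tag{3.6}$$

Suppose instead that step $n+1$ starts a new stage. We claim that, in the coordinates of step $n$,

$$\rho_{n+1}\ge\rho_n/2,\qquad K_{n+1}\subset D_n\cap B(0,13\rho_{n+1}). \tag{3.7}$$

This is clear if the round continues. Otherwise the new base is $b'=x_{n+1}\in D_n$, with $\|b'\|\le4\Delta_n$. Then $\Delta_{n+1}\ge\frac78\Delta_n$, and the first inequality follows because the radii are dyadic.

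By Lemma 3.1(ii) in the new round, each point of $K_{n+1}$ has the form $\mu z+(1-\mu)b'$ with $z\in\Omega_n$ and $\gamma\le\mu\le10\gamma<1$. Such a point belongs to $D_n$, and its norm is at most $4\rho_n+5\rho_{n+1}\le13\rho_{n+1}$. This proves (3.7). Lemma 2.1 then gives

$$W_{n+1}\le4^dW_n. \tag{3.8}$$

There are at most $128L$ changes of round, and each at most halves $\rho_n$. Every other change of stage at least doubles $\rho_n$. Since $\gamma\varepsilon R/2\le\rho_n\le2\gamma R$, the number of changes of stage is at most $256L+\log_2(4/\varepsilon)\le260L$. Combining (3.5), (3.6) and (3.8), we obtain

$$(\varepsilon/5)^d\le4^{260dL}\exp\big(-(N-260L)\omega^d/e\big).$$

Hence $N\le260L+990\,d\,\omega^{-d}L\le N_dL$.

For $n>N_d$, let $L$ increase to $n/N_d$ to obtain (3.4). For $n\le N_d$, use $f(x_0)\le GR$. If the algorithm never stops, (3.4) yields a cluster point in $S$, and the whole sequence converges to it. □

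Fejér monotonicity turns this estimate for the best residual into an estimate for every iterate.

**Corollary 3.1** *In Theorem 3.1, suppose that for some $C,\alpha>0$,*

$$\operatorname{dist}(x,S)\le C\max\{f(x),0\}^\alpha\qquad\forall x\in B(x^*,R).$$

*Then Algorithm 3.1 either stops at a solution, or its limit $x_\infty$ satisfies*

$$\|x_n-x_\infty\|\le2C(eGR)^\alpha e^{-\alpha n/N_d}\qquad\forall n.$$

*Such $C$ and $\alpha$ exist whenever all $c_i$ and $q_j\circ A$ are semialgebraic.*

*Proof* For $j\le n$, both $x_n$ and $x_\infty$ are within $\operatorname{dist}(x_j,S)$ of $P_Sx_j$. Now apply (3.4). The last claim is the Łojasiewicz inequality [5, Sect. 2.6]: if continuous semialgebraic functions $g,h$ on a compact semialgebraic set satisfy $h^{-1}(0)\subset g^{-1}(0)$, then $|g|\le C|h|^\alpha$ for some $C,\alpha>0$. □

The constant $N_d$ is large because (3.6) removes very little volume. The second algorithm cuts off points close to true centroids, and it does so without moving to them. Put

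$$\psi(x)=f(x)-(1-\gamma/2)v.$$

At the iterates of a round, $\psi>\gamma v/4$ until the round ends.

**Algorithm 3.2** (The inertial relaxed algorithm with cap centroids)

*Step 1:* Given an integer $L\ge7+2\log d$, put

$$m=500d^2L,\qquad s=\frac1{4m},\qquad T=\frac{320\,dL}{s^2},\qquad\delta=\frac1{8T}.$$

Choose $x_0$, compute $\ell_0$, and set $n=0$.

*Step 2:* Stop if $f(x_n)\le0$. If $x_n$ is a base, set $p=\bar x=0$, $J=0$, $\sigma=e^{-3L}\Delta_n$ and $M=\sigma^2I$.

*Step 3:* Put $\theta=\gamma(1+\delta s)^J$ and $D=D_n(\theta)$. Stop if $p\in D$ or $J\ge mT$. Otherwise let $\rho=\operatorname{dist}(p,D)$, let $y$ be the centroid of the cap $K=D\cap B(p,\kappa\rho)$, and put $u=y-p$. Set

$$x_{n+1}=\begin{cases}p+u/2&\text{if }\langle u,M^{-1}u\rangle>s^2/16\quad\text{(long step)},\\ p+\delta u&\text{otherwise}\quad\text{(short step)}.\end{cases}$$

*Step 4:* Compute $\ell_{n+1}$. Unless $x_{n+1}$ ends the round, update as follows.

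* After a long step, set $p=\bar x=x_{n+1}$ and add $uu^{\mathsf T}$ to $M$.
* A short step is *accepted* if $\psi(x_{n+1})\le(1-\delta/2)\psi(\bar x)$. In that case, set $p=\bar x=x_{n+1}$.
* Otherwise the short step is *rejected*. Replace $p$ by $(1+\delta s)p+\delta\sigma^2M^{-1}u$, and increase $J$ by one.

*Step 5:* Increase $n$ by one and return to Step 2.

A rejected point is still an iterate, so the return from it must respect (P2). The inertial factor $1+\delta s$ makes this possible. The last term in the update retains a tiny part of the step whose reversal could increase the distance to remote solutions.

**Lemma 3.3** *At any visit to Step 3, let $u_1,\dots,u_k$ be the vectors $u$ of the earlier long steps of the round, and put $\Gamma=2\gamma+\delta sJ$. Then $2\theta\le\Gamma\le3\gamma$. Moreover, for all $z\in\Omega_n$,*

$$\langle u_i,z\rangle\ge0,\qquad\sum_i\langle u_i,z\rangle\le2\langle p,z\rangle, \tag{3.9}$$

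$$\|p\|^2+\frac14\sum_i\|u_i\|^2\le\Gamma\langle p,z\rangle, \tag{3.10}$$

*and $\|p-z\|\le\|x_n-z\|$. If a step is taken, then also $\|x_{n+1}-z\|\le\|p-z\|$.*

*Proof* We have $\delta sJ\le\delta smT=\gamma$ and $\theta\le\gamma(1+2\delta sJ)$. These give the bounds on $\Gamma$. The assertions about $p$ are trivial at the start of a round, and we continue by induction.

Write $x=x_{n+1}$. Since $z\in D$, inequality (2.2) gives $\|x-z\|\le\|p-z\|$. Applying (2.2) to $w=\mu z$ with $\mu\to\infty$ gives $\langle u,z\rangle\ge0$. Inequality (3.10) can be written as

$$\|p-w\|^2+\frac14\sum_i\|u_i\|^2\le\|w\|^2,\qquad w=\Gamma z/2\in D.$$

By (2.2), both (3.9) and (3.10) therefore hold with $x$ in place of $p$, where $u$ is added to the list after a long step. This settles long steps and accepted steps.

Consider a rejected step. Put $u^\circ=\sigma^2M^{-1}u$ and $\alpha_i=\langle u_i,M^{-1}u\rangle$. Since $M=\sigma^2I+\sum_iu_iu_i^{\mathsf T}$,

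$$u=u^\circ+\sum_i\alpha_iu_i,\qquad\frac{\|u^\circ\|^2}{\sigma^2}+\sum_i\alpha_i^2=\langle u,M^{-1}u\rangle\le\frac{s^2}{16}. \tag{3.11}$$

The new value of $p$ is $p^+=x+h$, where $h=\delta\big(sp-\sum_i\alpha_iu_i\big)$. Put $\pi=\langle p,z\rangle\ge0$. By (3.9) and (3.11),

$$\langle h,z\rangle\ge\delta s\pi/2. \tag{3.12}$$

Let $U=\sqrt{\Gamma\pi}$. By (3.10) and (3.11), $\|p\|\le U$ and $\|\sum_i\alpha_iu_i\|\le sU/2$. The first step of every round is long, because there $\|u\|\ge\Delta_n\ge\sigma$. Hence $\sigma\le\|u_1\|\le2U$. It follows that $\|u\|\le sU$, $\|x\|\le2U$ and $\|h\|\le2\delta sU$. Thus

$$\|p^+\|^2-\|x\|^2\le10\,\delta s\,\Gamma\pi\le\delta s\pi. \tag{3.13}$$

By (3.12) and (3.13), $\|p^+-z\|\le\|x-z\|$. Also, $\pi\le\langle x,z\rangle\le\langle p^+,z\rangle$. Hence (3.9) holds for $p^+$, and (3.13) gives (3.10) for $p^+$ with $\Gamma+\delta s$ in place of $\Gamma$. □

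**Theorem 3.2** *Let $H_1=\mathbb R^d$ and $S\ne\emptyset$, and let $L\ge7+2\log d$ be an integer. The iterates of Algorithm 3.2 are Fejér monotone with respect to $S$. One of them satisfies*

$$f(x_n)\le e^{-L}GR\qquad\text{with}\qquad n\le C_0\,d^{10}L^8,$$

*where $C_0$ is an absolute constant.*

*Proof* Fejér monotonicity follows from Lemma 3.3. Put $\varepsilon=e^{-L}$, and consider the run as long as all iterates satisfy $f>\varepsilon GR$. We show that the algorithm cannot stop during this period, and we bound its length. Lemma 3.1(iii) applies throughout and gives

$$\varepsilon^4R/64\le\sigma\le\varepsilon^3R/32.$$

Taking $z=P_{\Omega_n}0$ in (3.10) gives $\|p\|\le3\Delta_n$. Hence $\rho\le5\Delta_n$ and, whenever the cap is defined, $\|y\|\le11\Delta_n$.

Set aside the step that ends a round, and call a maximal run of the remaining short steps a *block*. Each block follows a long step. In parts (a) and (b), we assume that at most $m$ rejections have occurred since $\bar x$ was last set. The update rule and (3.11) then give

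$$p=\lambda_0\bar x+p^\circ,\qquad1\le\lambda_0\le1+\delta/2,\qquad\|p^\circ\|\le\delta\sigma. \tag{3.14}$$

*(a) The cap is not too small.* Let $\bar\ell$ be the linearization at $\bar x$, and let $w=P_Dp$. Since $\|w\|\le8\Delta_n$, Lemma 3.1(ii) gives $\bar\ell(w)\le(1-\gamma/2)v$. On the other hand, $G\sigma\le\gamma v/16$, so (3.14) gives

$$\bar\ell(p)\ge\lambda_0f(\bar x)-(\lambda_0-1)v-G\sigma\ge v-\lambda_0\gamma v/4-G\sigma\ge(1-3\gamma/8)v.$$

Thus $\rho\ge\gamma v/(8G)$, and

$$\varepsilon R/256\le\rho\le\kappa\rho\le R. \tag{3.15}$$

In particular, $p\notin D$. Since $\|p-x^*\|\le R$, the set $D\cap B(p,2R)$ contains $B(x^*,\varepsilon R/2)$. As $\kappa-1\ge1/(3d)$, Lemma 2.1 shows that $K$ contains a ball of radius

$$\varrho=\frac{\varepsilon^2R}{3072\,d}\ge\varepsilon^4R. \tag{3.16}$$

*(b) A rejection removes a quarter of the cap.* By (3.14), a short step has the form

$$x_{n+1}=\lambda\bar x+\delta\tilde y,\qquad\lambda=(1-\delta)\lambda_0\in[1-\delta,\,1-\delta/2],\qquad\|\tilde y-y\|\le\sigma.$$

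Let $D'=D_{n+1}(\theta)$, with the value of $\theta$ used in this step. Suppose that $\tilde y\in D'$. Then $\tilde y=\mu z$ with $z\in\Omega_{n+1}$ and $\gamma\le\mu\le12\gamma<1/2$. So $x_{n+1}$ is a convex combination of $\bar x$, $z$ and $0$. Applying $\ell_{n+1}$ gives

$$f(x_{n+1})\le\lambda f(\bar x)+\delta\mu v/2+(1-\lambda-\delta\mu)v.$$

Consequently,

$$\psi(x_{n+1})\le\lambda\psi(\bar x)+\big((1-\lambda)\gamma-\delta\mu\big)v/2\le(1-\delta/2)\psi(\bar x),$$

and the step is accepted. Hence a rejection implies $\tilde y\notin D'$. Since $d\sigma/(2\varrho)\le48d^2\varepsilon<0.05$, Lemma 2.2 then gives

$$\operatorname{vol}(K\setminus D')\ge\tfrac14\operatorname{vol}K. \tag{3.17}$$

*(c) Each block has fewer than $m$ rejections.* We always have $\varepsilon GR/128<\psi(\bar x)\le GR$. A block therefore contains at most $4L/\delta$ accepted steps. Suppose that it contains $m$ rejections, and consider its steps up to and including the $m$th. There are at most $5L/\delta$ such steps. Parts (a) and (b) apply to them, and (a) also applies immediately after the last one.

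For an accepted step, put $p'=x_{n+1}$. The next pair $(p,D)$ is then $(p',D')$. For a rejected step, put $p'=p+\delta u^\circ/(1+\delta s)$. The next pair is then $(p',D')$ multiplied by $1+\delta s$. In both cases, $D'\subset D$ and $\|p'-p\|\le2\delta\rho$. Therefore

$$\rho':=\operatorname{dist}(p',D')=\chi(1-2\delta)\rho\qquad\text{for some }\chi\ge1.$$

The cap $K'=D'\cap B(p',\kappa\rho')$ lies in $B(p,\kappa\chi\rho)$. Moreover,

$$\frac{\kappa\chi-1}{\kappa-1}\le1+4d(\chi-1)\le\chi^{4d}.$$

By Lemma 2.1, the volume of $D\cap B(p,\kappa\chi\rho)$ is at most $X\operatorname{vol}K$, where $X=\chi^{4d^2}\ge1$. Thus $\operatorname{vol}K'\le X^2\operatorname{vol}K$ at every step. At a rejected step, (3.17) improves this to

$$\operatorname{vol}K'\le\big(X-\tfrac14\big)\operatorname{vol}K\le\tfrac34X^2\operatorname{vol}K.$$

The next value of $\rho$ is at least $\rho'$. By (3.15), the product of the factors $\chi$ is at most

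$$256\,e^L(1-2\delta)^{-5L/\delta}\le e^{17L}.$$

The $m$ dilations multiply the volume by $(1+\delta s)^{dm}\le2^d$ in total. By (3.15) and (3.16), the last cap has at least $e^{-4dL}$ times the volume of the first. Hence

$$e^{-4dL}\le2^d\,(3/4)^m\,e^{136d^2L}.$$

This gives $m\le141d^2L/\log(4/3)<500d^2L$, a contradiction. In particular, the assumption made in (a) and (b) always holds.

*(d) Each round has at most $T$ long steps that update $M$.* We use the determinant argument known as the elliptical potential lemma [1]. Each such step multiplies $\det M$ by

$$1+\langle u,M^{-1}u\rangle>1+s^2/16\ge e^{s^2/32}.$$

Taking $z=x^*$ in (3.10) gives $\sum_i\|u_i\|^2\le\Gamma^2R^2$, so $\|M\|\le R^2$. Thus $\det M$ grows during the round by a factor of at most $(R/\sigma)^{2d}\le e^{10dL}$. There are therefore at most $320\,dL/s^2=T$ such steps.

By (c) and (d), $J<mT$, and by (a), $p\notin D$. So neither stopping test in Step 3 is triggered. A round has at most $1+T(1+5L/\delta)=O(T^2L)$ steps, and there are at most $128L+1$ rounds. Since $T=O(d^5L^3)$, the total is $O(d^{10}L^8)$. □

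**Remark 3.1** The accuracy need not be fixed in advance. Run Algorithm 3.2 with $L=L_0,2L_0,4L_0,\dots$, where $L_0=\lceil7+2\log d\rceil$. Start each run at the last iterate of the previous one, and allow it at most $C_0d^{10}L^8$ steps. The combined sequence is Fejér monotone, so the same $x^*$, $R$ and $G$ serve in every run. The bound of Theorem 3.2 then holds for all $L\ge L_0$ at once, with a larger absolute constant.

## 4 Examples

The constants above are too large for a meaningful numerical comparison, so we give two exact examples.

**Example 4.1** Let $H_1=H_2=\mathbb R^2$, $A=I$, $c_1(x)=\|x-e_1\|^2-1$ and $q_1(x)=\|x+e_1\|^2-1$. The two discs touch only at $0$, and

$$f(x)=\|x\|^2+2|\langle x,e_1\rangle|.$$

Slater's condition fails. No linear error bound holds either, because $f(\lambda e_2)=\lambda^2$. Nevertheless, Corollary 3.1 applies with $C=1$ and $\alpha=1/2$. From every starting point, Algorithm 3.1 stops at $0$ or converges to $0$ R-linearly.

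The next example shows that the linear order in Theorem 3.1 cannot be improved.

**Example 4.2** Let $d=1$, $c_1(x)=\max\{x,0\}^4$, $q_1\equiv-1$ and $x_0=1$. Consider any deterministic method that sees only values and subgradients at its iterates and satisfies (P2) on all consistent problems.

Suppose that $x_0\ge\dots\ge x_n>0$. Replacing $c_1$ by $\max_{j\le n}\ell_j$ changes none of the information received so far, and the solution set becomes $(-\infty,3x_n/4]$. Property (P2) for this modified problem forces $x_n/2\le x_{n+1}\le x_n$. By induction, $f(x_n)\ge16^{-n}$ for all $n$.

## 5 Conclusions

For consistent multiple-sets split feasibility problems in $\mathbb R^d$, an algorithm can keep every evaluation point Fejér monotone and still reduce its best residual linearly, with no regularity assumption and no operator norm. Under the same restrictions, a second algorithm needs a number of iterations polynomial in the dimension and the number of correct digits.

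We have not tried to optimize the exponents. It remains open whether one algorithm with (P1)–(P3) can reach relative residual $\varepsilon$ in $\operatorname{poly}(d)\log(1/\varepsilon)$ iterations, and how cheaply the subproblems can be solved.
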